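# System Identification Beyond the Radius of Parabolic Relaxation: A Sharp List-Size Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalized parabolic relaxation identifies a linear system from noiseless data with missing states when the error of the initial guess is a small fraction of the least singular value of the Jacobian. We determine what can be guaranteed at larger distances. For fixed $K$, a ball of radius $K\sigma$ contains $O(N^{\lfloor K^2/4\rfloor})$ solutions whose Jacobian has least singular value at least $\sigma$, where $N$ is the system order plus the number of missing states. A family of unobservable systems attains this exponent for every $K$. These solutions can be listed using one polynomial factorization and, for fixed $K$, polynomially many arithmetic operations. For quadratic dynamics, their number can be superpolynomial at a fixed $K$.**

***Index Terms*—Identification, Convex relaxation, Invariant subspaces, Lower bounds.**

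## I. Introduction

Identifying a state-space model becomes a bilinear problem when some state vectors are missing. Nasir, Madani, and Davoudi [1] solve this problem by a penalized parabolic relaxation. Let $s$ be the least singular value of the Jacobian at the true solution. With equal penalty weights, their theorem asks for an initial guess within
$$\frac{s}{2\sqrt{\max\{\tau,m+n\}}}$$
of that solution, where $\tau$ is the horizon and $n$, $m$ are the numbers of states and outputs.

We ask how far this radius can be enlarged. Beyond the radius $s$, two solutions may fit the same data and be equally close to the guess. A guarantee must then take the form of a list that contains the true system, as in list decoding [2]. We find the exact exponent of the worst-case list size at every constant multiple of $s$. The size is bounded independently of the dimension below $2s$, and its exponent increases by one at each radius $2\sqrt{k}\,s$. We also give an algorithm that computes the list.

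The results concern exact data and solutions with an injective Jacobian. Several such solutions can coexist only for unobservable systems, which include the problem without outputs studied in [3]. Our lower bounds apply to the size of the list, and not to the cost of finding one solution.

Section II fixes the notation. Section III states the problem, reviews earlier guarantees, and describes the algorithm. Section IV proves the results for linear systems, Section V treats quadratic systems, and Section VI concludes.

## II. Notations and Terminologies

The symbols $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$ denote the Euclidean (Frobenius), spectral, and nuclear norms. Linear maps on row vectors are applied to matrices row by row. Real spaces are complexified whenever complex eigenvectors are used. For a matrix $M$ with $\tau+1$ columns, $M_-$ and $M_+$ omit the last and the first column, respectively. For a finite multiset $I\subset\mathbb C$, let $\chi_I(\lambda)=\prod_{\mu\in I}(\lambda-\mu)$. The symmetric difference is denoted by $\triangle$.

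A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *core*. Its *petals* are the members with the core removed.

## III. Identification of Linear Systems

### A. Problem Formulation

Collect the inputs, outputs, and states as the columns of $U\in\mathbb R^{o\times\tau}$, $Y\in\mathbb R^{m\times\tau}$, and $X\in\mathbb R^{n\times(\tau+1)}$. The $\tau'$ missing states form $Z\in\mathbb R^{n\times\tau'}$. Thus $X=X_0+Z\Gamma$, where $X_0$ is known and the rows of $\Gamma$ are the coordinate vectors of the missing times. Problem (2) of [1] is to find $h=(A,B,C,D,Z)$ such that
$$X_+=AX_-+BU,\qquad Y=CX_-+DU. \tag{1}$$
Put $N=n+\tau'$. The Jacobian of (1) maps a direction $\dot h$ to
$$J\dot h=\big(\dot Z\Gamma_+-A\dot Z\Gamma_--\dot AX_--\dot BU,\ \ -C\dot Z\Gamma_--\dot CX_--\dot DU\big). \tag{2}$$

**Definition 1.** *Let $s(h)=\min_{\|\dot h\|=1}\|J\dot h\|$. A solution satisfies the linear independence constraint qualification (LICQ) if $s(h)>0$. Given a guess $(\check A,\check C,\check Z)$ and numbers $\sigma,K>0$, the list $\mathcal L$ consists of the solutions of (1) with*
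$$s(h)\ge\sigma,\qquad \|A-\check A\|^2+\|C-\check C\|^2+\|Z-\check Z\|^2\le K^2\sigma^2. \tag{3}$$

LICQ means independence of the columns of $J$, as in [1, Definition 1]. The formula for $s$ given there mentions full row rank; we use the column condition throughout. For fixed $Z$, the equations (1) are linear, so an LICQ solution is determined by $Z$.

### B. State-of-the-Art Guarantees

Besides [1], local exactness is known for parabolic relaxations of general quadratic programs [4], and for semidefinite relaxations [3], [5]. Their radii are proportional to a singular value of a Jacobian, with a factor set by the quadratic terms. Stewart's theorem [6] similarly isolates one invariant subspace near an approximate one. Gong [7] studies local identifiability from partial trajectories through the rank of a Jacobian. These local results single out one solution and do not count the solutions in a larger ball.

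Separation alone gives no useful count. Distinct members of $\mathcal L$ are at least $2\sigma$ apart, but for $K>\sqrt2$ a ball of radius $K\sigma$ holds exponentially many such points in high dimension. We therefore use the correspondence between quadratic matrix equations and invariant subspaces, which goes back to Potter [8].

### C. Subspace Formulation

Let $\Pi$ be the orthogonal projector onto $\ker U$, and let $\mathcal Y$ be the row space of $Y\Pi$. Define
$$P=\begin{bmatrix}X_0\\ \Gamma\end{bmatrix}_-\Pi,\qquad Q=\begin{bmatrix}X_0\\ \Gamma\end{bmatrix}_+\Pi.$$
For a solution $h$, let $W=[\,I_n\ \ Z\,]$ and let $\mathcal S\subseteq\mathbb R^{1\times N}$ be its row space. Then
$$WQ=AWP,\qquad Y\Pi=CWP. \tag{4}$$
We construct two families of candidates for $\mathcal S$ from the data.

*1) Chains:* A *chain* of length $\ell$ is a sequence $w_0,\dots,w_{\ell-1}\in\mathbb R^{1\times N}$ such that
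$$w_jQ-w_{j-1}P\in\mathcal Y\quad(0\le j\le\ell),\qquad w_{-1}=w_\ell=0.$$
Let $\mathcal C_\ell$ be the span of the members of all such chains. Appending a zero shows that $\mathcal C_\ell\subseteq\mathcal C_{\ell+1}$. This is a variant of the state construction in subspace identification [9].

*2) Selections:* Let $\mathcal V$ be the largest subspace with $\mathcal VQ\subseteq\mathcal VP$. It is reached from $\mathbb R^{1\times N}$ in at most $N$ steps of Wong's iteration $\mathcal V\leftarrow\{w:wQ\in\mathcal VP\}$ [10]. By (4), it contains $\mathcal S$ for every solution.

Call the data *regular* if $P$ is injective on $\mathcal V$ and $\mathcal Y\subseteq\mathcal VP$. In that case, define $H:\mathcal V\to\mathcal V$ by
$$(wH)P=wQ.$$
Let $\mathcal O$ be the smallest $H$-invariant subspace containing $\{w\in\mathcal V:wP\in\mathcal Y\}$. Let $\Sigma$ list the eigenvalues of $H$ on $\mathcal V/\mathcal O$, with repeated eigenvalues treated as distinct elements.

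A *block* consists of all copies of an eigenvalue and of its conjugate. A *selection* $I\subseteq\Sigma$ is a union of blocks. Its generalized eigenspaces define a real invariant subspace $\mathcal S_I\supseteq\mathcal O$, with
$$\dim\mathcal S_I=\dim\mathcal O+|I|,\qquad \mathcal S_I\cap\mathcal S_{I'}=\mathcal S_{I\cap I'}.$$

Write $a(w)$ and $z(w)$ for the first $n$ and the last $\tau'$ entries of $w$. A pair $(A',Z')$ *interpolates* $I$ if
$$a(wH)=a(w)A',\qquad z(w)=a(w)Z'\qquad(w\in\mathcal S_I). \tag{5}$$

### D. Sequential Exchange

A selection is *admissible* if some pair within distance $K\sigma$ of $(\check A,\check Z)$ interpolates it. Since (5) is linear, this is decided by least squares. Put $\kappa=\lfloor K^2\rfloor$. A *neighbor* of $I$ is obtained by removing at most $\kappa$ blocks and adding at most $\kappa+1$ blocks. The search in Algorithm 1 follows the one used for sparse–dense graph partitions in [11].

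**Algorithm 1** Sequential Exchange.

**Require:** the data, the guess, $\sigma$, and $K$.

1. Take $\mathcal C_1,\dots,\mathcal C_n$ as candidates.
2. If the data are regular, start from $I=\emptyset$. Replace $I$ by an admissible neighbor with more elements until none exists. Add $\mathcal S_{I'}$ to the candidates for every neighbor $I'$ of the final $I$.
3. For each candidate that is the row space of some $[\,I_n\ \ Z\,]$, solve (1) for $(A,B,C,D)$.
4. **Return** the resulting solutions that satisfy (3).

## IV. Theoretical Guarantees

We state the main results and then prove them through four lemmas.

**Theorem 1.** *Fix $K>0$ and let $k=\lfloor K^2/4\rfloor$.*

*(a) There is a constant $c_K$ such that $|\mathcal L|\le c_KN^k$ for every instance of (1), every guess, and every $\sigma>0$.*

*(b) For every $n>k$, there are an instance with $N=2n$ and $\tau=3n$, a guess, and $\sigma>0$ such that $|\mathcal L|\ge\binom nk$. These $\binom nk$ systems are stable and controllable with zero output, and no two consecutive states are missing.*

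**Theorem 2.** *Algorithm 1 returns $\mathcal L$. It uses at most one real factorization of a polynomial of degree at most $N$, and $(N+1)^{2\lfloor K^2\rfloor+1}\operatorname{poly}(n,m,o,\tau)$ exact arithmetic operations and comparisons.*

**Corollary 1.** *The list has at most one member if $K<1$, and can have two if $K>1$. Its worst-case size is bounded independently of $N$ if and only if $K<2$. That size is superpolynomial in $N$ whenever $K=K(N)\to\infty$.*

### A. Structure of the Solutions

**Lemma 1.** *Let $h$ be an LICQ solution.*

*(a) If $(A,C)$ is observable, then $\mathcal S=\mathcal C_\ell$ for some $\ell\le n$. At most one LICQ solution is observable.*

*(b) Otherwise, the data are regular and every solution is unobservable. Moreover, $\mathcal S=\mathcal S_I$ for a selection $I$ consisting of the unobservable eigenvalues of $A$, and $(A,Z)$ interpolates $I$.*

*Proof.* The matrix $WP$ has rank $n$, since otherwise (2) has a null direction involving only $\dot A$ and $\dot B$. We also claim that, for every $\Theta\in\mathbb C^{n\times N}$,
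$$\text{the rows of }\Theta Q-A\Theta P\text{ and }C\Theta P\text{ lie in }\mathcal SP\ \Longrightarrow\ \text{the rows of }\Theta\text{ lie in }\mathcal S. \tag{6}$$
Write $\Theta=MW+[\,0\ \ \dot Z\,]$. By (4), the hypothesis also holds for $[\,0\ \ \dot Z\,]$. We can therefore choose $\dot A,\dot B,\dot C,\dot D$ that make (2) vanish. LICQ gives $\dot Z=0$, which proves (6).

(a) Let $\ell\le n$ be the least integer for which the rows of $C,\dots,CA^{\ell-1}$ span $\mathbb R^{1\times n}$. Choose matrices $T_j$ with $CA^\ell+\sum_{j<\ell}T_jCA^j=0$, and set
$$M_{\ell-1}=C,\qquad M_{j-1}=M_jA+T_jC\quad(0\le j<\ell).$$
Then $M_{-1}=0$. By (4), corresponding rows of $M_0W,\dots,M_{\ell-1}W$ form chains. The recursion is triangular, so these rows span $\mathcal S$. Hence $\mathcal S\subseteq\mathcal C_\ell$.

By minimality of $\ell$, some $v\ne0$ satisfies $CA^jv=0$ for $0\le j\le\ell-2$. Since $CA^{\ell-1}v\neq0$, the vectors $v,\dots,A^{\ell-1}v$ are independent. Given a chain, put $\Theta=\sum_{j<\ell}A^jv\,w_j$. Both
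$$\Theta Q-A\Theta P=\sum_{j=0}^{\ell}A^jv\,(w_jQ-w_{j-1}P),\qquad C\Theta P=CA^{\ell-1}v\,w_{\ell-1}P$$
have rows in $\mathcal Y\subseteq\mathcal SP$. By (6) and independence, every $w_j$ lies in $\mathcal S$. Thus $\mathcal S=\mathcal C_\ell$. Uniqueness follows because the spaces $\mathcal C_\ell$ are nested.

(b) Let $Av=\lambda v$ and $Cv=0$, with $v\neq0$. Applying (6) to $\Theta=vw$ shows that $Q-\lambda P$ induces an injection
$$\mathcal V/\mathcal S\to\mathcal VP/\mathcal SP.$$
Since $\dim\mathcal SP=\dim\mathcal S$, the map $P$ is injective on $\mathcal V$. Together with (4), this proves regularity.

For every solution, (4) now gives $WH=AW$ and shows that the rows of the matrices $CA^jW$ span $\mathcal O$. All solutions thus have observability rank $\dim\mathcal O<n$. The eigenvalues of $H$ on $\mathcal S/\mathcal O$ are the unobservable eigenvalues of $A$. By the injectivity above, none of them is an eigenvalue on $\mathcal V/\mathcal S$. Hence $\mathcal S/\mathcal O$ is a sum of full generalized eigenspaces. Finally, $WH=AW$ gives (5). □

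### B. Distance Between Selections

Fix an unobservable LICQ solution $h$ with selection $I$, and write $s=s(h)$. On $\mathcal V$, define
$$\alpha(w)=a(wH)-a(w)A,\qquad \zeta(w)=z(w)-a(w)Z.$$
Both maps vanish on $\mathcal S$, and $\ker\zeta=\mathcal S$. Decompose $w=a(w)W+(0,\zeta(w))$, and likewise $wH$. Then $wQ=(wH)P$ becomes
$$\big(\zeta(w)\Gamma_+-\alpha(w)X_-\big)\Pi=\zeta(wH)\Gamma_-\Pi.$$

Let $\Theta\in\mathbb C^{n\times N}$ have rows in $\mathcal V$, with $C\Theta=0$. In (2), take $\dot A=\alpha(\Theta)$, $\dot Z=\zeta(\Theta)$, $\dot C=0$, and $\dot D=0$. Choose $\dot B$ to cancel the component in the row space of $U$. Then
$$J\dot h=\big(\zeta(\Theta H-A\Theta)\Gamma_-\Pi,\ 0\big).$$
Since $\|\Gamma_-\Pi\|_2\le1$, we obtain
$$s^2\big(\|\alpha(\Theta)\|^2+\|\zeta(\Theta)\|^2\big)\le\|\zeta(\Theta H-A\Theta)\|^2. \tag{7}$$

The next lemma shows that each eigenvalue outside $I$ costs $4s^2$ in squared distance, however non-normal $A$ may be.

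**Lemma 2.** *If $(A',Z')$ interpolates a selection $I'$, then*
$$\|A'-A\|^2+\|Z'-Z\|^2\ge4s^2\,|I'\setminus I|.$$

*Proof.* Let $r=|I'\setminus I|\geq1$ and $\Delta=[\,A'-A\ \ \ Z'-Z\,]$. By (5),
$$(\alpha(w),\zeta(w))=a(w)\Delta\qquad(w\in\mathcal S_{I'}).$$
Let the columns of $V$ be an orthonormal basis of
$$\{v\in\mathbb R^n:a(w)v=0\text{ for all }w\in\mathcal S_{I\cap I'}\}.$$
This space contains the columns of $\Delta$. It is $A$-invariant, so $AV=VA_0$ with $A_0=V^\top AV$. Also $CV=0$, since the rows of $CW$ lie in $\mathcal O$.

Let the $r$ rows of $\Omega$ be a basis of $\mathcal S_{I'}$ modulo $\mathcal S_{I\cap I'}$, and write $\Omega H=F\Omega$ modulo that subspace. Set $G=a(\Omega)V$, $\alpha_0=\alpha(\Omega)$, and $\zeta_0=\zeta(\Omega)$. Then $\zeta_0$ has rank $r$, and
$$\alpha_0V=FG-GA_0,\qquad [\,\alpha_0\ \ \zeta_0\,]=GV^\top\Delta. \tag{8}$$
Choose $\Omega$ so that $[\,\alpha_0\ \ \zeta_0\,]$ has orthonormal rows. Applying (7) to $\Theta=VT\Omega$ gives
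$$s\|T\|\le\|(TF-A_0T)\zeta_0\|\qquad\text{for every }T. \tag{9}$$
In particular, $T\mapsto TF-A_0T$ is bijective. Choose $T$ with
$$TF-A_0T=M:=G^\top(\zeta_0\zeta_0^\top)^{-1}.$$
By (8) and (9),
$$\|M\zeta_0\|^2=\operatorname{tr}(MG)=\operatorname{tr}(T\alpha_0V)\le\frac{\|M\zeta_0\|\,\|\alpha_0\|}{s}.$$
Since $G=\zeta_0(M\zeta_0)^\top$ and $\|\alpha_0\|^2+\|\zeta_0\|^2=r$, it follows that
$$\|G\|_*\le\frac{\|\zeta_0\|\,\|\alpha_0\|}{s}\le\frac r{2s}.$$

Let $g_1,\dots,g_r$ be the singular values of $G$, with right singular vectors $q_i$. The rows of $GV^\top\Delta$ are orthonormal, so $g_i\|q_i^\top V^\top\Delta\|=1$. Convexity now yields
$$\|\Delta\|^2\ge\sum_{i=1}^r g_i^{-2}\ge\frac{r^3}{\|G\|_*^2}\ge4s^2r.\qquad\square$$

All selections of solutions have $n-\dim\mathcal O$ elements. By Lemma 2, the selections of two unobservable members of $\mathcal L$ satisfy
$$|I'\setminus I|=|I\setminus I'|\le K^2. \tag{10}$$
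This already bounds $|\mathcal L|$ by a polynomial. The sharp exponent requires information on where the eigenvalues lie.

**Lemma 3.** *Let $h,h'\in\mathcal L$ have selections $I\neq I'$, and put $\beta=(1+2K)^{K^2}$. If $\lambda\in\Sigma$ lies in both selections or in neither, then*
$$\beta^{-1}\le\left|\frac{\chi_{I'\setminus I}(\lambda)}{\chi_{I\setminus I'}(\lambda)}\right|\le\beta.$$

*Proof.* Keep the notation of the preceding proof. Now $V$ has $r$ columns, and we use the unnormalized basis $\Omega=V^\top[\,I_n\ \ Z'\,]$. This gives
$$F=V^\top A'V,\qquad \alpha_0=V^\top(A'-A),\qquad \zeta_0=V^\top(Z'-Z).$$
Thus $F-A_0=\alpha_0V$ and $\|\alpha_0\|,\|\zeta_0\|\le2K\sigma$. The characteristic polynomial of $F$ is $\chi_{I'\setminus I}$. By symmetry, that of $A_0$ is $\chi_{I\setminus I'}$.

Suppose that $\lambda$ lies in neither selection. Take $w\in\mathcal V\setminus\mathcal S$ with $wH-\lambda w\in\mathcal S$. For $v\in\ker C$, inequality (7) with $\Theta=vw$ gives $\sigma\|v\|\le\|(\lambda-A)v\|$. Hence $\|(\lambda-A_0)^{-1}\|_2\le1/\sigma$, and
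$$\left|\frac{\det(\lambda-F)}{\det(\lambda-A_0)}\right|=\big|\det\big(I_r-(\lambda-A_0)^{-1}\alpha_0V\big)\big|\le(1+2K)^r.$$

Suppose that $\lambda$ lies in both. Take $v\neq0$ with $Av=\lambda v$ and $Cv=0$. For every row $b\in\mathbb C^{1\times r}$, inequality (7) with $\Theta=vb\Omega$ gives
$$\sigma\|b\alpha_0\|\le\|b(\lambda-F)\zeta_0\|\le2K\sigma\|b(\lambda-F)\|.$$
Hence $\|(\lambda-F)^{-1}\alpha_0\|_2\le2K$, and
$$\left|\frac{\det(\lambda-A_0)}{\det(\lambda-F)}\right|=\big|\det\big(I_r+(\lambda-F)^{-1}\alpha_0V\big)\big|\le(1+2K)^r.$$
In either case, exchanging $h$ and $h'$ bounds the reciprocal. Finally, $r\le K^2$ by (10). □

### C. Balance of Zeros and Poles

The *order* of a rational function on a set is its number of zeros there minus its number of poles there, counted with multiplicity.

**Lemma 4.** *For every integer $p\ge1$ and every $\beta\ge1$, there is $L_0$ with the following property. Let $f_1,\dots,f_L$, with $L\ge L_0$, be rational functions of the same order $q$ on $\mathbb C$. Suppose that each has $p$ zeros and poles in total, counted with multiplicity, and that the sets $\mathcal P_j$ of these points are pairwise disjoint. If $\beta^{-1}\le|f_i/f_j|\le\beta$ on $\mathcal P_l$ for all distinct $i,j,l$, then $q=0$.*

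*Proof.* Fix $\gamma>9^p\beta^2$, and list the zeros and poles of $f_j$ as $\omega_j^1,\dots,\omega_j^p$.

*Step 1: Separating the scales.* Every sufficiently large finite planar set contains a prescribed number of points whose distances to some center are positive and differ pairwise by factors of at least $\gamma$. The required size depends only on that number and on $\gamma$.

To see this, let the current set have diameter $d$. Partition it into $O(\gamma^2)$ pieces of diameter at most $d/(3\gamma)$, and keep the most populated piece. One endpoint of a diameter is at distance at least $d/3$ from that piece. Record this endpoint and repeat inside the piece. At the end, take any remaining point as the center.

Apply this successively to the sets $\{\omega_j^a\}_j$ for $a=1,\dots,p$. If $L_0$ is large enough, we retain $L_1=p(4p+2)(2p+1)+1$ functions and obtain centers $c_a$. For each $a$, the sorted radii $\rho_1<\dots<\rho_{L_1}$ of the points $\omega^a_j$ about $c_a$ satisfy $\rho_{t+1}\ge\gamma\rho_t>0$.

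For $1\le t<L_1$, define *ring* $t$ about $c_a$ by
$$\rho_t/2\le|\lambda-c_a|\le2\rho_{t+1}.$$
Its *hole* is the open disc that it surrounds. A point lies in at most two rings about $c_a$.

*Step 2: If a ring avoids $\mathcal P_i\cup\mathcal P_j$, then $g=f_i/f_j$ has order zero on its hole.* Let $e$ be that order. Let $\lambda_1,\lambda_2$ be the points that define the radii $\rho_t,\rho_{t+1}$. They belong to sets other than $\mathcal P_i$ and $\mathcal P_j$, so $|g(\lambda_2)/g(\lambda_1)|$ is within a factor $\beta^2$ of $1$.

For $\omega$ in the hole, $|\lambda_2-\omega|/|\lambda_1-\omega|$ is within a factor $3$ of $\rho_{t+1}/\rho_t$. For $\omega$ beyond the ring, it is within a factor $3$ of $1$. Thus $(\rho_{t+1}/\rho_t)^e$ is within a factor $9^p\beta^2<\gamma$ of $1$, which forces $e=0$.

*Step 3: Isolating one function.* If $\omega_i^a$ has rank $t$ about $c_a$, let its *zone* be the union of rings $t-2p-1,\dots,t+2p$. Fix $j$. For each $a$, at most $4p+2$ indices have a zone with a missing ring, and at most $2p(4p+2)$ have a zone that meets $\mathcal P_j$. By the choice of $L_1$, some index $i$ has all its zones complete and disjoint from $\mathcal P_j$. Necessarily $i\ne j$.

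The set $\mathcal P_i$ meets at most $2p$ rings about $c_a$. The zone of $\omega_i^a$ therefore contains a ring avoiding $\mathcal P=\mathcal P_i\cup\mathcal P_j$ on each side of $\omega_i^a$. Their holes $D_a^-\subset D_a^+$ satisfy
$$\omega_i^a\in D_a^+\setminus D_a^-,\qquad (D_a^+\setminus D_a^-)\cap\mathcal P_j=\emptyset. \tag{11}$$

*Step 4: Summing the orders.* The intersections of these $2p$ holes with $\mathcal P$ are pairwise nested or disjoint. Indeed, if two holes meet, the smaller lies in the threefold dilation of the larger, and this dilation contains no further point of $\mathcal P$.

By Step 2, $g$ has order zero on each of these sets. It also has order $q-q=0$ on $\mathcal P$. Partition $\mathcal P$ according to membership in the holes. Each class is one of the preceding sets minus a disjoint union of others, so $g$ has order zero on each class. By (11), $\mathcal P_i$ is a union of classes. The order of $g$ on $\mathcal P_i$ is $q$, so $q=0$. □

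### D. Proofs of the Main Results

We use two results on families of $p$-element sets.

- *Füredi* [12]: For all $p$ and $L$ there is $c(p,L)>0$ with the following property. Every finite family has a subfamily, of relative size at least $c(p,L)$, in which the intersection of any two distinct members is the core of a sunflower of $L$ members of the subfamily.
- *Ray-Chaudhuri and Wilson* [13]: If the ground set has at most $N$ points and the intersections of distinct members have at most $k$ different sizes, then the family has at most $N^k$ members.

*Proof of Theorem 1(a).* By Lemma 1, we may assume that all members of $\mathcal L$ are unobservable. Fix one, with selection $I_0$, and represent each other member by $I\triangle I_0$. By (10), these sets have at most $2K^2$ elements. It suffices to bound the number of sets of each size $p$.

Choose $L\ge3$ so large that Lemma 4 applies to all counts up to $2K^2$, with $\beta$ from Lemma 3, and that
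$$\frac{K^2L}{2(L-1)}<\lfloor K^2/2\rfloor+1.$$
Consider a sunflower of $L$ of our $p$-element sets, with core $\mathcal K$ and petals of size $r\ge1$. Let $I_1,\dots,I_L$ be the corresponding selections. We show that $r\in\{2,4,\dots,2k\}$.

The set $I_i\triangle I_j$ is the union of two petals, so $|I_i\setminus I_j|=r$. For $L$ points in a ball of radius $K\sigma$, the squared pairwise distances sum to at most $L^2K^2\sigma^2$. Lemma 2 therefore gives
$$\binom L2\,4\sigma^2r\le L^2K^2\sigma^2,$$
and hence $r\le\lfloor K^2/2\rfloor$.

Next, put $f_j=\chi_{I_j}/\chi_{I_0\triangle\mathcal K}$. These functions have the same order on $\mathbb C$. The zeros and poles of $f_j$ are the $r$ eigenvalues in petal $j$. Petals are disjoint unions of blocks, so they are disjoint as sets of complex numbers. For distinct $i,j,l$, an eigenvalue in petal $l$ lies in both or neither of $I_i,I_j$. Lemmas 3 and 4 show that $f_j$ has as many zeros as poles. Thus $r$ is even, as claimed.

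In Füredi's subfamily, all intersection sizes consequently belong to $\{p-2,\dots,p-2k\}$. This subfamily has at most $N^k$ members, so there are at most $N^k/c(p,L)$ sets of size $p$. □

*Proof of Theorem 1(b).* Take $m=1$, $o=n$, and $Y=0$. For small $\delta>0$, let $\lambda_j=4j\delta$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For $j=1,\dots,n$, use the following data, where $e_j$ is a coordinate vector, and end with $x[3n+1]=0$.

| Time | State | Input |
|---|---|---|
| $3j-2$ | $0$ | $e_j$ |
| $3j-1$ | $e_j$ | $-2\lambda_je_j$ |
| $3j$ | missing | $(\lambda_j^2-\delta^2)e_j$ |

The equations (1) become
$$B=I_n,\quad Z=A-2B\Lambda,\quad AZ+B(\Lambda^2-\delta^2I_n)=0,\quad C=0,\quad D=0.$$
Each $\theta\in\{\pm1\}^n$ gives a solution
$$A=\Lambda+\delta\operatorname{diag}\theta,\qquad Z=-\Lambda+\delta\operatorname{diag}\theta. \tag{12}$$
It is controllable, and it is stable for small $\delta$.

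At this solution, the Jacobian is block diagonal. The block acting on $(\dot C,\dot D)$ has least singular value tending to $1$ as $\delta\to0$. Up to row signs, the block acting on $(\dot B_{ij},\dot A_{ij},\dot Z_{ij})$ is
$$\begin{bmatrix}1&0&0\\2\lambda_j&-1&1\\ \lambda_j^2-\delta^2&Z_{jj}&A_{ii}\end{bmatrix}.$$
Its determinant has modulus $\delta\,|4(i-j)+\theta_i+\theta_j|\ge2\delta$. Its two largest singular values tend to $\sqrt2$ and $1$. Therefore, for fixed $n$ and all $\theta$,
$$s(h)\ge(1-o(1))\sqrt2\,\delta\qquad(\delta\to0). \tag{13}$$

If $k=0$, take one solution as the guess and $\sigma=s(h)$. Otherwise, take the $\binom nk$ solutions with exactly $k$ positive signs, and let the guess be their mean. Each is at squared distance $8\delta^2k(1-k/n)$ from it. This equals $4k\sigma^2\le K^2\sigma^2$ for
$$\sigma=\delta\sqrt{2(1-k/n)}.$$
By (13), all of these solutions have $s(h)\ge\sigma$ once $\delta$ is small. □

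*Proof of Theorem 2.* Step 4 returns only members of $\mathcal L$. By Lemma 1, an observable member is found in Step 1.

Let an unobservable member have selection $I^*$. Every selection contained in $I^*$ is admissible, and Lemma 2 gives $|I\setminus I^*|\le\kappa$ for every admissible $I$. Suppose that $|I^*\setminus I|>|I\setminus I^*|$. Remove $I\setminus I^*$ and add blocks of $I^*\setminus I$ until the size exceeds $|I|$. At most $\kappa+1$ additions are needed, so the result is a larger admissible neighbor. At termination, both differences therefore have at most $\kappa$ elements, and $I^*$ is a neighbor of $I$.

There are at most $N+1$ rounds, each with at most $(N+1)^{2\kappa+1}$ neighbors. The blocks are obtained by factoring the characteristic polynomial of $H$ on $\mathcal V/\mathcal O$. All other steps are linear algebra, including the test $J^\top J\succeq\sigma^2I$. □

*Proof of Corollary 1.* By Lemmas 1 and 2, distinct members of $\mathcal L$ are at least $2\sigma$ apart, which settles $K<1$. For $K>1$, use (12) with $n=1$, the midpoint as the guess, and $\sigma=\sqrt2\delta/K$. By (13), both solutions belong to $\mathcal L$ for small $\delta$. The remaining claims follow from Theorem 1. □

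## V. Extension to Non-linear Systems

Section V of [1] considers the model
$$x[t+1]=Ax[t]+Bu[t]+E\,(x[t]\circ x[t])+Fr[t],\qquad y[t]=Cx[t]+Du[t], \tag{14}$$
where $\circ$ is the entrywise product. We let $r[t]$ list all monomials $x_i[t]x_j[t]$ with $i<j$. Define $s(h)$ from the Jacobian with respect to the six matrices and the missing states. The polynomial bound fails for this model, even when the curvature of the dynamics is bounded.

**Theorem 3.** *There are absolute constants $K,\sigma,c>0$ with the following property. For infinitely many $n$, an instance of (14) with one missing state and horizon $O(n^2)$ has at least $n^{c\log n}$ solutions with $s(h)\ge\sigma$ in a Euclidean ball of radius $K\sigma$. The second derivatives of their state-transition maps, as bilinear maps, have norm bounded by an absolute constant.*

*Proof.* We use the six-copy symmetry from the stabilizer test of Gross, Nezami, and Walter [14]. Let $d\ge2$ and $\nu=2^d$, and index $\mathbb R^\nu$ by $\mathbb F_2^d$. Let $R$ be the permutation of the coordinates of $(\mathbb R^\nu)^{\otimes6}$ induced by the involution
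$$(v_1,\dots,v_6)\mapsto(v_1+\bar v,\dots,v_6+\bar v),\qquad \bar v=v_1+\dots+v_6.$$
Put $n=1+\nu^2+\nu^3+\nu^6$. Write a state as $x=(\xi,\phi,\psi,\pi)$, where $\xi,\phi,\psi$ have dimensions $\nu,\nu^2,\nu^3$ and $\pi$ holds the remaining coordinates. Choose $A,E,F$ so that the input-free transition map is
$$f(x)=\big(\|\xi\|^2,\ \phi-\xi\otimes\xi,\ \psi-\phi\otimes\xi,\ (I-R)(\psi\otimes\psi)\big).$$
Its second derivative is bounded independently of $d$. Let $Cx=\pi$, $D=0$, and $B=[\,I_n\ \ b\,]$.

Take a polynomial $q:\mathbb F_2^d\to\mathbb F_2$ of degree at most two with $q(0)=0$, and set
$$\xi_v=(-1)^{q(v)}/\sqrt\nu,\qquad b=(\xi,\xi^{\otimes2},\xi^{\otimes3},0).$$
The form $q(v+v')+q(v)+q(v')$ is bilinear and alternating, so $\sum_iq(v_i+\bar v)=\sum_iq(v_i)$. Hence $R\xi^{\otimes6}=\xi^{\otimes6}$ and $f(b)=e_1$. There are $2^{d(d+1)/2}\ge n^{c\log n}$ such vectors $b$, each of norm $\sqrt3$.

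The experiment starts with $x[1]=0$ and $u[1]=e_{n+1}$. The state $x[2]=b$ is missing, $u[2]=0$, and $x[3]=e_1$. The last input channel is never used again. The other channels steer the system, on alternate steps, through the state–input pairs
$$(\pm Me_i,0),\qquad (M(e_i+e_j),0),\qquad (0,Me_i)\qquad(i,j\le n,\ i\neq j),$$
where $M$ is large. The data do not depend on $q$. All these solutions are at distance $\sqrt6$ from the point obtained by setting $b=x[2]=0$.

It remains to bound $s(h)$. Let $\epsilon_0,\dots,\epsilon_3$ be the four components of $Df(b)\dot x$, and write $\dot\xi_v=\xi_v\,g(v)$. With expectations over uniform $v$, we have $\|\dot\xi\|^2=\mathbb Eg^2$ and $\epsilon_0=2\,\mathbb Eg$.

Let $\dot\Xi$ be the derivative of $\xi^{\otimes6}$ along $\dot\xi$. For independent uniform $v_1,\dots,v_6$, the twelve vectors $v_i$ and $v_i+\bar v$ are uniform and pairwise independent. Therefore
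$$12\operatorname{Var}g=\mathbb E\Big(\sum_ig(v_i)-\sum_ig(v_i+\bar v)\Big)^2=\|(I-R)\dot\Xi\|^2.$$
The vector $\dot\psi$ differs from the derivative of $\xi^{\otimes3}$ by $\epsilon_1\otimes\xi+\epsilon_2$. Thus
$$\|(I-R)\dot\Xi\|\le\|\epsilon_3\|+4\|\epsilon_1\|+4\|\epsilon_2\|.$$
It follows that $\dot\xi$, and then $\dot\phi$ and $\dot\psi$, are bounded by an absolute constant times $\|Df(b)\dot x\|$.

The output at time $2$ controls $\dot\pi$. The equations at time $1$ control $\dot b-\dot x$ and the last column of $\dot D$. Hence the Jacobian, restricted to the missing state and the last columns of $B$ and $D$, has least singular value at least an absolute constant $2\sigma$.

The equations at the probing steps involve only the other unknowns. Their regressors have full rank, and each regressor scales as $M$ or $M^2$. The least singular value of this block therefore tends to infinity with $M$. The equations at times $1$ and $2$ do not depend on $M$, so $s(h)\ge\sigma$ for all $q$ once $M$ is large. Take $K=\sqrt6/\sigma$. □

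## VI. Conclusion

For noiseless linear identification under LICQ, the recovery radius of [1] can be enlarged to any constant multiple $K$ of the least singular value of the Jacobian, provided that a list of solutions is returned. The worst-case list size is $\Theta(N^{\lfloor K^2/4\rfloor})$, so no unbounded multiple admits a list of polynomial size. Quadratic dynamics already require superpolynomial lists at a constant multiple. It remains open whether the running time can be brought down to the exponent of the list size.
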